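# Completion of Positive Programs on Finite Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far theorems equating completion with the stable model semantics, such as the theorem of Lifschitz and Yang on Γ-tight programs, can be extended for positive function-free programs. On any class of inputs, a query is computed by a positive program for which the two semantics agree iff it is defined both by the least fixpoint of one positive program and by the greatest fixpoint of another. On finite inputs these queries include a P-complete one. They do not exhaust the queries computed by positive programs whose finite stable models are first-order definable, and even that larger class excludes reachability. The main lower bound uses Rabin's theorem on regular trees.

## 1 Introduction

Fages [9] showed that the completion of a program without positive recursion describes its stable models. Later work relaxed this hypothesis in several ways [8, 11, 16]. In the version due to Lifschitz and Yang [17], a set Γ of first-order assumptions, together with the completion, must rule out long chains of rules. The conclusion is

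$$\Gamma\models \mathrm{SM}[\Pi]\leftrightarrow\mathrm{Comp}[\Pi].$$

In this note we ask what the best possible theorem of this kind could achieve for positive function-free programs with input predicates. If Γ is about the input and all its models are allowed, the answer follows from compactness: the programs covered compute nothing that tight programs cannot compute. But answer set programs are usually run on finite inputs, and there the answer is different.

Consider the definition of transitive closure:

$$
\begin{array}{l}
t(x,y)\leftarrow a(x,y),\\
t(x,y)\leftarrow a(x,z)\land t(z,y).
\end{array}\tag{1}
$$

If the graph $a$ has cycles, then the completion of (1) can have models that are not stable. Let $C$ be the program obtained from (1) by adding one more recursive rule:

$$t(x,y)\leftarrow a(x,z)\land t(z,x).\tag{2}$$

We will see that on every finite graph the stable model of $C$ is the only model of its completion. Tightness does not explain this, since on a graph with a loop an atom of that model depends on itself. Finiteness is essential: on an infinite path, the completion is satisfied by making $t$ identically true.

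Our main theorem identifies the queries that can be computed in this way, and it gives two lower bounds. First, there is a positive program whose finite stable models are described by a first-order sentence, although no positive program for the same query is described by its completion. Second, no positive program for reachability has first-order definable finite stable models. Both bounds allow auxiliary predicates of arbitrary arities.

The closest earlier results concern boundedness. Over arbitrary structures, first-order definability of the stable models of a normal program amounts to bounded recursion; see Zhou and Zhang [22] and, for inductive definitions, Barwise and Moschovakis [3]. Ajtai and Gurevich [1] proved a counterpart for positive programs on finite structures. It deals with explicit definitions of the output, and program $C$ shows that it does not extend to descriptions of stable models. Chen, Zhang and Zhou [6] prove that particular programs are not first-order definable on finite structures, whereas our bounds apply to all positive programs for a given query. Some restriction like positivity is needed, because arbitrary first-order axioms with auxiliary predicates can describe every least fixpoint on finite structures [2, 15].

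Section 2 reviews the background, and Section 3 introduces the classes of queries to be compared. The main theorem is stated and illustrated in Sections 4 and 5, and its proof is completed in Sections 6 and 7.

## 2 Review: Positive Programs, Completion, and Fixpoints

Predicate constants are divided into *input* predicates, of positive arity, and *defined* predicates. A *positive program* is a finite set of rules

$$A\leftarrow A_1\land\dots\land A_m\land E\qquad(m\ge0),\tag{3}$$

where $A,A_1,\dots,A_m$ are atomic formulas with defined predicates, $E$ is a conjunction of atomic formulas with input predicates, and all arguments are variables. Variables of the head need not occur in the body. To view it as a Lloyd-Topor program, add $e(\mathbf x)\leftarrow\neg\neg e(\mathbf x)$ for each input predicate $e$, as in [17, Section 6].

An *input* $I$ is an interpretation of the input predicates. An instance of (3) over the universe of $I$ is *applicable* if $I$ satisfies $E$. For a set $X$ of ground atoms with defined predicates, $T(X)$ is the set of heads of the applicable instances with $A_1,\dots,A_m\in X$. We call $X$ *closed* if $T(X)\subseteq X$, and *supported* if $X\subseteq T(X)$.

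The models of the completion that extend $I$ correspond to the fixpoints of $T$. The least fixpoint is the least closed set, and it corresponds to the only stable model extending $I$ [13]. The greatest fixpoint is the greatest supported set. Both are preserved by homomorphisms of inputs.

The least fixpoint is the union of the sets $T{\uparrow}n=T^n(\emptyset)$. The greatest fixpoint is the intersection of the sets $T{\downarrow}\gamma$ over all ordinals $\gamma$. Here $T{\downarrow}0$ contains all atoms, $T{\downarrow}(\gamma+1)=T(T{\downarrow}\gamma)$, and intersections are taken at limits.

A positive program is *tight* if no predicate depends on itself, directly or indirectly.

## 3 Classes of Queries

Let $\mathcal K$ be a class of inputs. A program is *exact* on $\mathcal K$ if $T$ has only one fixpoint for each $I\in\mathcal K$. In other words, $\mathrm{SM}[\Pi]\leftrightarrow\mathrm{Comp}[\Pi]$ holds whenever the input is in $\mathcal K$. A program is *first-order* on $\mathcal K$ if the same is true with some first-order sentence in its signature in place of $\mathrm{Comp}[\Pi]$.

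A *query* assigns to each $I\in\mathcal K$ a relation $Q(I)$ of a fixed arity. A program *computes* $Q$ if one of its predicates has the extent $Q(I)$ in the least fixpoint, for all $I\in\mathcal K$. We consider five classes of queries:

- $\mathrm{IND}(\mathcal K)$: computed by a positive program;
- $\mathrm{FOSM}(\mathcal K)$: computed by a positive program that is first-order on $\mathcal K$;
- $\mathrm{EXACT}(\mathcal K)$: computed by a positive program that is exact on $\mathcal K$;
- $\mathrm{TIGHT}(\mathcal K)$: computed by a tight positive program;
- $\mathrm{COIND}(\mathcal K)$: defined like $\mathrm{IND}(\mathcal K)$, but with the greatest fixpoint.

Tight programs are exact, so that

$$\mathrm{TIGHT}(\mathcal K)\subseteq\mathrm{EXACT}(\mathcal K)\subseteq\mathrm{FOSM}(\mathcal K)\subseteq\mathrm{IND}(\mathcal K).\tag{4}$$

The following fact is essentially known [3, 22].

**Proposition 1.** *If $\mathcal K$ consists of all models of a set Γ of sentences about the input predicates, then the first three classes in (4) coincide.*

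**Proof.** Let $F$ describe the stable models on $\mathcal K$. Membership of $p(\mathbf x)$ in $T{\uparrow}n$ is expressed by an existential positive formula $p^n(\mathbf x)$ about the input. For new constants $\mathbf c$, the set

$$\Gamma\cup\{F,\,p(\mathbf c)\}\cup\{\neg p^n(\mathbf c):n\ge0\}$$

is unsatisfiable. By compactness, one formula $p^n$ defines $p$ on $\mathcal K$. Put it in disjunctive form and eliminate equalities by substitution to get nonrecursive rules. ∎

## 4 Main Theorem

**Main Theorem.**

(a) *For every class $\mathcal K$ of inputs,*
$$\mathrm{EXACT}(\mathcal K)=\mathrm{IND}(\mathcal K)\cap\mathrm{COIND}(\mathcal K).$$

(b) *If $\mathcal K$ is the class of all finite inputs with binary predicates $a,e$ and unary predicates $b,f$, then all three inclusions in (4) are proper.*

From now on, when $\mathcal K$ is omitted, it is the class of all finite inputs of the signature under discussion. The limits of completion given by the theorem persist if negation may be applied to the input:

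**Proposition 2.** *Let $Q\in\mathrm{IND}$. Suppose that $Q$ is computed by a program that is exact on finite inputs, where the part $E$ of a rule may also contain equalities, inequalities and negated input atoms. Then $Q\in\mathrm{EXACT}$.*

In the examples below, inputs are finite. An element is *endless* if an infinite $a$-walk starts from it, that is, if it can reach a cycle. The *height* of any other element is the greatest length of an $a$-walk starting from it.

**Example 1.** Program $C$ is exact. Let $R$ consist of the atoms $t(c,d)$ such that $c$ is endless or a nonempty walk leads from $c$ to $d$.

Every closed set contains $R$. Indeed, rules (1) give the transitive closure. Rule (2) then gives all atoms $t(c,d)$ with $c$ on a cycle, and the second rule of (1) extends this to all endless $c$.

Every supported set is contained in $R$. Start with $t(c,d)$ and pass repeatedly to the body of a supporting instance. Each step moves the first argument along an edge. If the process never stops, then $c$ is endless. If it stops without using (2), then it traces a walk from $c$ to $d$. Otherwise, the steps beginning with the last use of (2) trace a closed walk reachable from $c$, so that $c$ is endless.

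Thus $R$ is the only fixpoint, and $t(c,c)$ says that $c$ is endless. A tight program computing $t$ could be unfolded into an existential positive formula for $t(c,c)$. On a long enough cycle, $c$ and the witnesses for that formula would lie in a proper subgraph. That subgraph is acyclic, which is a contradiction. Hence $\mathrm{TIGHT}\ne\mathrm{EXACT}$.

Further exact programs can be built on top of $C$.

**Lemma 1.** *Let Π be exact on finite inputs, with $C$ as its set of rules for $t$. Add rules whose heads contain new defined predicates. The result is exact on finite inputs in each of these cases:*

(i) *no new predicate occurs in the body of a rule;*

(ii) *each new predicate $p$ has the rule $p(x,\mathbf y)\leftarrow t(x,x)$, with distinct variables $x,\mathbf y$; and whenever a rule has the head $p(x,\dots)$ and a body atom $q(x',\dots)$ with $q$ new, its body contains $a(x,x')$ or $t(x,x')$.*

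**Proof.** All fixpoints agree on the old predicates, which settles (i). In case (ii), a new atom with an endless first argument belongs to every fixpoint. Membership of any other new atom is determined by old atoms and by new atoms whose first arguments have smaller height. ∎

**Example 2.** Add to $C$ the rules

$$
\begin{array}{l}
p(x)\leftarrow s(x),\\
p(x)\leftarrow r(x,y,z)\land a(x,y)\land a(x,z)\land p(y)\land p(z),\\
p(x)\leftarrow t(x,x).
\end{array}
$$

By Lemma 1, this program is exact. It evaluates monotone circuits. Let $a$ lead from gates to their inputs, and let $s$ mark the true sources. Represent a gate $x=y\land z$ by $r(x,y,z)$, and a gate $x=y\lor z$ by $r(x,y,y)$ and $r(x,z,z)$. Hence EXACT contains a P-complete query [14].

**Example 3.** Take two context-free grammars in Greibach normal form, with disjoint sets of nonterminals and start symbols $S_1,S_2$. Treat terminals as binary input predicates and nonterminals as binary defined predicates. For each production $B\to\sigma B_1\cdots B_k$, add to $C$ the rule

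$$B(x,z_k)\leftarrow a(x,z_0)\land\sigma(x,z_0)\land\bigwedge_{i=1}^k\bigl(t(x,z_{i-1})\land B_i(z_{i-1},z_i)\bigr).$$

Add also $B(x,y)\leftarrow t(x,x)$ for each nonterminal $B$. By Lemma 1, the result is exact. By induction on height, $B(c,d)$ holds iff $c$ is endless or some walk from $c$ to $d$ spells a word generated by $B$. Now add

$$u(x,y)\leftarrow S_2(x,y),\qquad u(x,y)\leftarrow u(x,y)\land S_1(x,y).$$

The completed definition of $u$ says that $S_2\subseteq u\subseteq S_1\cup S_2$. So the final program is exact iff the first language is contained in the second; a path spelling a word in their difference gives a counterexample. (The encoding of grammars follows Shmueli [21].)

**Proposition 3.** *Exactness of positive programs on all finite inputs is $\Pi^0_1$-complete, even when all predicates are binary. If all defined predicates are at most unary, then exactness on finite inputs implies exactness on all inputs.*

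**Proof.** Each finite input can be checked effectively. Hardness follows from Example 3, because containment of context-free languages without the empty word is $\Pi^0_1$-complete.

For the second claim, conjoin the completion, a copy of it with renamed defined predicates, and the assertion that the copies differ. This sentence can be written using $\land$, $\lor$, $\exists$, and negations of formulas with at most one free variable. Every satisfiable sentence of that form has a finite model [5]. ∎

Thus the binary predicate in $C$ is needed. Furthermore, no recursively enumerable sufficient condition, such as the existence of a first-order proof, covers all positive programs that are exact on finite inputs.

## 5 A Larger Example

We turn to the program separating EXACT from FOSM. A positive integer $n$ is a *label* of an element $c$ if an $a$-walk of length $n$ leads from $c$ to an element of $b$. An element may have many labels, or none.

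An *exit* is an element that is endless or belongs to $f$. From any other element $c$, a *move* consists of jumping to an element that shares a label with $c$, possibly $c$ itself, and then following an $e$-edge. An element is *good* if an exit can be reached from it by moves.

Program $M$ consists of $C$ and the following rules:

(i) the comparison of labels,

$$
\begin{array}{l}
\mathit{same}(x,y)\leftarrow a(x,x')\land a(y,y')\land b(x')\land b(y'),\\
\mathit{same}(x,y)\leftarrow a(x,x')\land a(y,y')\land \mathit{same}(x',y'),\\
\mathit{same}(x,y)\leftarrow t(x,x);
\end{array}
$$

(ii) the definitions of exits and moves,

$$
\begin{array}{l}
\mathit{exit}(x)\leftarrow f(x),\\
\mathit{exit}(x)\leftarrow t(x,x),\\
\mathit{move}(x,y)\leftarrow \mathit{same}(x,x')\land e(x',y);
\end{array}
$$

(iii) the comparison of distances with heights,

$$
\begin{array}{l}
\mathit{near}(z,x)\leftarrow \mathit{exit}(x),\\
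\mathit{near}(z,x)\leftarrow a(z,z')\land \mathit{move}(x,y)\land \mathit{near}(z',y),\\
\mathit{near}(z,x)\leftarrow t(z,z);
\end{array}
$$

(iv) the definition of good elements,

$$
\begin{array}{l}
\mathit{good}(x)\leftarrow \mathit{exit}(x),\\
\mathit{good}(x)\leftarrow \mathit{move}(x,y)\land \mathit{good}(y).
\end{array}
$$

**Proposition 4.** *On finite inputs, $\mathrm{SM}[M]$ is equivalent to the conjunction of the completed definitions of the predicates other than good with*

$$\forall x\,\bigl(\mathit{good}(x)\leftrightarrow \mathit{exit}(x)\lor\exists z\,(\neg t(z,z)\land \mathit{near}(z,x))\bigr).\tag{5}$$

**Proof.** By three applications of Lemma 1, $M$ without (iv) is exact. If $c$ is not endless, then induction on its height shows two things:

- $\mathit{same}(c,d)$ holds iff $c$ and $d$ share a label;
- $\mathit{near}(c,d)$ holds iff an exit can be reached from $d$ in at most $\mathrm{height}(c)$ moves.

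So the right-hand side of (5) implies that $x$ is good.

Conversely, let $c_0,\dots,c_m$, with $m\ge1$, be a shortest sequence of moves from $c_0$ to an exit. None of $c_0,\dots,c_{m-1}$ is endless. Let $\ell_i$ be a label used in the move from $c_i$. If $\ell_i=\ell_j$ with $i<j$, then one can move from $c_i$ directly to $c_{j+1}$, contrary to minimality. The $m$ labels are therefore distinct, and some $\ell_i$ is at least $m$. Then $c_i$ has height at least $m$ and can serve as $z$. ∎

**Lemma 2.** *The query good does not belong to COIND.*

An exact program has the same least and greatest fixpoints. Hence Proposition 4 and Lemma 2 give $\mathrm{EXACT}\neq\mathrm{FOSM}$. By Proposition 2, negating input atoms does not help to compute *good* exactly. Formula (5) shows that negating one defined atom is enough.

## 6 Review: Derivation Trees and Regular Trees

Our proof of Lemma 2 treats derivations as labeled trees, a method used for boundedness problems by Cosmadakis et al. [7].

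A *derivation tree* of a positive program is a finite or infinite ordered tree whose nodes are labeled by rules. A node labeled (3) has $m$ children, and the head of the rule at the $i$-th child has the same predicate as $A_i$.

A *slot* is a pair consisting of a node and a variable of its rule. Two slots are *linked* if they occupy the same argument position in $A_i$ and in the head of the $i$-th child. A *realization* of the tree in an input $I$ maps slots to elements so that linked slots have equal values and the formula $E$ at each node is satisfied.

An atom belongs to the greatest fixpoint iff it is the head at the root of a realized derivation tree. In one direction, unfold supporting instances. In the other, the heads in a realized tree form a supported set.

A labeled tree is *regular* if it has finitely many subtrees up to isomorphism, a subtree being a node with all its descendants. We use two classical results.

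**Rabin's theorem** [19, 20]. *Fix a finite set of labels and a bound on the number of children. A monadic second-order sentence that holds in some labeled ordered tree holds in a regular one.*

**Hanf locality** [10]. *For every first-order sentence in a relational signature there is a number $r$ with the following property. Two finite structures agree on the sentence whenever some bijection between them preserves the isomorphism types of neighborhoods of radius $r$.*

## 7 Proofs

### 7.1 Part (a)

The inclusion from left to right is immediate. For the other we adapt the stage comparison method of Moschovakis [18]. Comparing the stages of a least fixpoint with those of a greatest fixpoint requires neither negation nor universal quantifiers.

Let $Q$ be given by a predicate $g$ in the least fixpoint of a program $P$, and by a predicate $h$ in the greatest fixpoint of a program $N$. Let $\mathbf z$ be a tuple of new variables whose length is the arity of $Q$. Form $P'$ by adding to $P$ the rules $p(\mathbf x)\leftarrow g(\mathbf z)$, with $\mathbf x$ distinct new variables, for all its defined predicates $p$.

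For atoms $A=p(\mathbf x)$ of $P'$ and $B=q(\mathbf y)$ of $N$, write $\langle A,B\rangle$ for $r_{pq}(\mathbf z,\mathbf x,\mathbf y)$, where $r_{pq}$ is a new predicate. Take any rules

$$A\leftarrow A_1\land\dots\land A_m\land E,\qquad B\leftarrow B_1\land\dots\land B_n\land E'$$

of $P'$ and $N$ respectively, renamed so that they have no common variables. For each such pair, program Π contains the rule

$$\langle A,B\rangle\leftarrow E\land E'\land\bigwedge_{i,j}\langle A_i,B_j\rangle\land\bigwedge_i\langle A_i,h(\mathbf z)\rangle.\tag{6}$$

It also contains $\mathit{ans}(\mathbf z)\leftarrow\langle g(\mathbf z),h(\mathbf z)\rangle$.

Fix $I\in\mathcal K$ and a value $\mathbf c$ of $\mathbf z$. Atoms with different values of $\mathbf z$ do not interact. Let $H=h(\mathbf c)$, and define two ranks on ground atoms:

- $\alpha(A)$ is the least $k$ such that $A\in T{\uparrow}k$, for $P'$ with $\mathbf z$ fixed to $\mathbf c$. It is $\infty$ if there is no such $k$.
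- $\beta(B)$ is the largest ordinal $\gamma$ such that $B\in T{\downarrow}\gamma$, for $N$. It is $\infty$ if $B$ is in the greatest fixpoint.

Here $\infty$ exceeds all ordinals, and $\infty+1=\infty$. We claim that the only fixpoint of rules (6) is

$$W=\{\langle A,B\rangle:\ \alpha(A)\text{ is finite},\ \alpha(A)\le\beta(B),\ \alpha(A)\le\beta(H)+1\}.$$

*Every closed set contains $W$.* Take $\langle A,B\rangle\in W$ and use induction on $k=\alpha(A)$. Some applicable instance with the head $A$ has $\alpha(A_i)\le k-1$ for all $i$. Since $B\in T{\downarrow}k$, some applicable instance with the head $B$ has $\beta(B_j)\ge k-1$ for all $j$. Also $k-1\le\beta(H)$. So all defined atoms in the body of the corresponding instance of (6) are in $W$, and the induction hypothesis applies to them.

*Every supported set $X$ is contained in $W$.* We first show, by induction on $\beta(B)$:

$$\text{if }\langle A,B\rangle\in X\text{ and }\beta(B)\ne\infty,\text{ then }\alpha(A)\text{ is finite and }\alpha(A)\le\beta(B).\tag{7}$$

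Take a supporting instance of (6). Since $B\notin T{\downarrow}(\beta(B)+1)$, there is a $j$ with $\beta(B_j)<\beta(B)$. By the induction hypothesis, each $\alpha(A_i)$ is finite and at most $\beta(B_j)$. Hence $\alpha(A)$ is finite and at most $\beta(B_j)+1\le\beta(B)$.

Now let $\langle A,B\rangle\in X$. In view of (7), it remains to check that $\alpha(A)$ is finite and at most $\beta(H)+1$.

- If $\mathbf c\in Q(I)$, then $\beta(H)=\infty$. Moreover $g(\mathbf c)$ is derivable, so that the rules added to $P$ make every value of $\alpha$ finite.
- If $\mathbf c\notin Q(I)$, then $\beta(H)\ne\infty$. A supporting instance has all atoms $\langle A_i,H\rangle$ in $X$. By (7), each $\alpha(A_i)$ is finite and at most $\beta(H)$, which suffices.

Thus Π is exact. If $\mathbf c\in Q(I)$, then $\langle g(\mathbf c),H\rangle\in W$. Otherwise $\alpha(g(\mathbf c))=\infty$, because the added rules cannot be used before $g(\mathbf c)$ is derived. So Π computes $Q$. ∎

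### 7.2 Lemma 2

Assume that, on all finite inputs, *good* is the extent of $h$ in the greatest fixpoint of a positive program $N$. We consider derivation trees of $N$ whose root has a head $h(x)$, and call this occurrence of $x$ the *root slot*.

The *slot graph* of a tree has edges of weight 0, in both directions, between linked slots. It also has an edge of weight 1 from $(\nu,x)$ to $(\nu,y)$ whenever the rule at $\nu$ contains $a(x,y)$.

Let $D$ be the input with elements $u,v,w$ and the facts

$$a(u,u),\ e(u,u),\ b(u);\qquad a(v,v),\ e(v,v),\ f(v);\qquad a(w,w),\ b(w).$$

In a realization in $D$, every edge of the slot graph joins slots with the same value. Call a tree together with such a realization *tame* if

- the root slot has the value $u$, and
- among the slots with the value $u$ there is no walk of infinite weight, extending either forward or backward.

**Step 1: a tame tree exists.** For $L\ge1$, let $B_L$ be the input whose elements are the pairs $(i,j)$ with $1\le i\le L$ and $0\le j\le i$. Its facts are

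$$a((i,j),(i,j+1)),\qquad b((i,i)),\qquad e((i,0),(i+1,0)),\qquad f((L,0)),$$

whenever the arguments exist. The element $(i,0)$ has the label $i$, so that $(1,0)$ is good. Choose a derivation tree realized in $B_L$ whose root slot has the value $(1,0)$.

Identify nodes with their addresses. By diagonalization, pass to an infinite sequence of values of $L$ along which:

- the rule at each address, or the absence of that address, is eventually constant, so that the trees converge to a derivation tree;
- for each slot of the limit tree, with values $(i_L,j_L)$, each of the numbers $i_L$ and $i_L-j_L$ is eventually constant or tends to infinity.

Give a slot the value $u$ if $i_L$ is eventually constant, the value $v$ if $i_L-j_L\to\infty$, and the value $w$ otherwise. This is a realization in $D$:

- Linked slots get equal values, and so do the arguments of an $a$-atom.
- The arguments of an $e$-atom have $j_L=0$ and consecutive values of $i_L$, so that both get $u$ or both get $v$.
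- The argument of a $b$-atom has $i_L=j_L$ and does not get $v$.
- The argument of an $f$-atom has the values $(L,0)$ and gets $v$.

The root slot gets $u$. Every slot that gets $u$ has an eventual value $(i,j)$. Along a walk, $i$ stays the same and $j$ increases by the weight. So walks through that slot have weight at most $i$, and the tree is tame.

**Step 2: a regular tame tree exists.** Include the values of the slots in the labels of the nodes. Being a realized derivation tree is then a local condition. A set of slots is coded by a tuple of sets of nodes, so that reachability in the slot graph is expressible in monadic second-order logic.

A forward walk of infinite weight among the $u$-slots exists iff there is a nonempty set $Z$ of $u$-slots such that a finite walk of positive weight leads from each member of $Z$ to a member of $Z$. Backward walks are treated in the same way. Thus tameness is expressible, and Rabin's theorem applies.

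**Step 3: in a regular tame tree, the weights of walks among the $u$-slots are bounded.** Closed walks among these slots have weight 0, so it suffices to consider a finite path $V$ without repeated slots. Let $k$ bound the number of variables in a rule.

We construct nodes $\nu_0,\nu_1,\dots$ and nested subpaths $V_0,V_1,\dots$ such that $V_i$ lies in the subtree at $\nu_i$. Begin with the root and $V$. Suppose that the weight $m_i$ of $V_i$ exceeds $k$. Removing the slots at $\nu_i$ splits $V_i$ into at most $k+1$ pieces, of total weight at least $m_i-k$. Each piece lies in the subtree of one child. Let $V_{i+1}$ be the heaviest piece, and let $\nu_{i+1}$ be that child. Then

$$\frac{m_i-k}{k+1}\le m_{i+1}\le m_i.$$

Since $V$ is finite, the process stops, with a weight of at most $k$. The number of distinct weights $m_i$ therefore tends to infinity with the weight of $V$.

By induction, $V_i$ begins either at the first slot of $V$ or at a slot of $\nu_i$, and likewise for its end. Assign to $i$ a *record* with three components:

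- the isomorphism type of the subtree at $\nu_i$;
- a special mark if $V_i$ begins where $V$ begins, and the variable of its first slot otherwise;
- the same information about the end of $V_i$.

There are finitely many possible records. So if $V$ is heavy enough, then there are $i<j$ with equal records and $m_i>m_j$. The path $V_i$ consists of an initial part, then $V_j$, then a final part, and one of these two parts has positive weight.

Suppose that it is the initial part. Then $V_j$ does not begin where $V$ begins. Since the records are equal, the initial part leads from $(\nu_i,x)$ to $(\nu_j,x)$ for one variable $x$, inside the subtree at $\nu_i$. Apply repeatedly the isomorphism of that subtree onto the subtree at $\nu_j$. The images of the initial part join into a forward walk of infinite weight.

If the final part has positive weight, then the same argument gives a backward walk of infinite weight. Both cases contradict tameness.

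**Step 4: a finite counterexample.** Let $J$ be the bound from Step 3. Form an input $D_J$ from $D$ by replacing $u$ with the elements $0,\dots,J$. On these elements, $a(i,j)$ holds iff $i>j$, the predicates $e$ and $b$ are identically true, and $f$ is false. No fact connects them with $v$ or $w$.

Send each $u$-slot to the greatest weight of a walk starting from it, and keep the other values. Linked slots get equal numbers, and the number decreases along each edge of weight 1. So this is a realization in $D_J$. Hence $h(i)$ is in the greatest fixpoint for some $i\in\{0,\dots,J\}$.

But none of $0,\dots,J$ is an exit. No move leaves this set, because $v$ has no label and $w$ has no outgoing $e$-edge. Thus $i$ is not good, a contradiction. ∎

### 7.3 Part (b)

Example 1 and Section 5 give the first two separations. The third is given by the query computed by

$$\mathit{reach}(x)\leftarrow f(x),\qquad \mathit{reach}(x)\leftarrow e(x,y)\land \mathit{reach}(y).$$

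Let $Z_n$ be the input in which $e$ is a cycle of length $2n$, with edges in both directions and a loop at every vertex. One vertex is marked by $f$, and $a,b$ are empty. The *$r$-pattern* of a tuple is the table of distances between its members and the marked vertex, with all distances greater than $r$ replaced by $r$.

**Lemma 3.** *For each defined predicate $p$ of a positive program there is an $r$ such that, for $n\ge r$, membership of $p(\mathbf c)$ in the least fixpoint on $Z_n$ depends only on the $r$-pattern of $\mathbf c$, and not on $n$.*

**Proof.** Otherwise, for every $r$ there are tuples $\mathbf c_r,\mathbf d_r$ with equal $r$-patterns, on cycles of length at least $2r$, such that $p(\mathbf c_r)$ holds and $p(\mathbf d_r)$ fails. Append the marked vertex to each tuple. Pass to a subsequence along which each distance within $\mathbf c_r$ is constant or tends to infinity. Positions at constant distance from each other form *clusters*. Let $\delta$ be the largest of the constants.

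Fix $s>2\delta$ in the subsequence, and then choose $r$ much larger. Within each cluster, $\mathbf c_r$ and $\mathbf d_s$ have the same distances. Both cycles are longer than $4\delta$. So each cluster spans an arc of length at most $\delta$, and the correspondence between the two tuples extends to an isometry of these arcs.

If $r$ is large enough, then the arcs for $\mathbf c_r$ are disjoint, and each gap between consecutive arcs is longer than the entire cycle carrying $\mathbf d_s$. Map each gap onto a walk between the images of its ends, using loops to adjust the length. We obtain a homomorphism that sends $\mathbf c_r$ to $\mathbf d_s$. This contradicts the preservation of least fixpoints. ∎

Assume that a positive program computes *reach* and that a sentence $F$ describes its finite stable models. By Lemma 3, each of its defined predicates is expressed on all large $Z_n$ by one first-order formula about the input. Substitute these formulas into $F\land\forall x\,\mathit{reach}(x)$. The resulting sentence holds in all large $Z_n$.

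By Hanf locality, for large $n$ it also holds in the disjoint union of two such cycles of length $n$, only one of which has a marked vertex. So the stable model on that input makes *reach* identically true. This is impossible, and $\mathrm{FOSM}\ne\mathrm{IND}$. ∎

### 7.4 Proposition 2

We adapt to greatest fixpoints the elimination of negation due to Feder and Vardi [12]. Let $N$ be the given program and $h$ its output predicate. By part (a), it suffices to show that $Q\in\mathrm{COIND}$.

A *diagram* of a tuple decides, consistently, all equalities and input atoms among its members. We define a positive program $N^+$ with a predicate $p_\tau$ for each defined predicate $p$ of $N$ and each diagram $\tau$ of its argument positions. For every rule of $N$ and every diagram $\sigma$ of its variables that satisfies $E$, it has the rule obtained as follows:

- identify the variables that are equal in $\sigma$;
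- replace $E$ by the conjunction of the input atoms true in $\sigma$;
- subscript each defined atom with the diagram induced by $\sigma$.

If $\mathbf c\in Q(I)$, then some $h_\tau(\mathbf c)$ is in the greatest fixpoint of $N^+$. Indeed, subscripting the atoms in the greatest fixpoint of $N$ with their actual diagrams gives a supported set.

For the converse, form a random input $I'$ with $\ell$ copies of each element of $I$, and let $\pi$ be the projection. Include each fact that projects to a fact of $I$ independently with probability $1/2$, and include no others. For large $\ell$, some such $I'$ has the following property:

> Let $\sigma$ be a diagram of the variables of a rule, and take an assignment in $I$ that satisfies the equalities and atoms true in $\sigma$. Every lifting of a part of this assignment that agrees with $\sigma$ extends to a lifting of the whole that agrees with $\sigma$.

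To see why, add one variable at a time. If it is not equated with an earlier one, then all but boundedly many of its $\ell$ copies succeed independently, each with probability bounded below by a positive constant. The number of requirements is polynomial in $\ell$.

Consider the atoms $p(\mathbf d)$ over $I'$ such that $p_\tau(\pi\mathbf d)$ is in the greatest fixpoint of $N^+$ on $I$, where $\tau$ is the diagram of $\mathbf d$. Supporting instances can be lifted, so that this set is supported for $N$.

If $h_\tau(\mathbf c)$ is in the greatest fixpoint of $N^+$, then lifting an instance that supports it gives a tuple $\mathbf d$ with diagram $\tau$ and $\pi\mathbf d=\mathbf c$. Hence $\mathbf d\in Q(I')$. Since $\pi$ is a homomorphism and $Q\in\mathrm{IND}$, we get $\mathbf c\in Q(I)$. It remains to add to $N^+$ the rules $h(\mathbf x)\leftarrow h_\tau(\mathbf x)$. ∎

## 8 Conclusion

Over all models of a first-order theory of the input, tight, exact and first-order positive programs compute the same queries. Over finite inputs the three classes are different. The theorem of Lifschitz and Yang thus leaves room for extensions that exploit finiteness, and for positive programs part (a) gives the precise limit of such extensions. No recursively enumerable condition recognizes all the programs that they could cover.

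Our lower bounds do not apply to programs that negate defined predicates. We do not know whether FOSM has a characterization similar to part (a). In the presence of function symbols, the related question of when the downward iteration of $T$ stops at $\omega$ was studied by Blair [4].
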